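\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Reg}{\mathsf{Regret}}

\title{The Price of Proper Exploration in Online Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many general-purpose methods for online reinforcement learning (RL) are \emph{proper}: they are given a class of models containing the truth, and in each episode they select a member of the class and act greedily for it. Posterior sampling and optimistic maximum likelihood are two examples. For tabular problems with $S$ states, $A$ actions and horizon $H$, \citet{zhang2023settling} showed that a bonus-based algorithm has regret $\widetilde O(\sqrt{SAH^3K})$ for every number $K$ of episodes. We prove that no proper algorithm can offer this guarantee for all model classes, and we identify what properness costs. When the horizon is long, the minimax regret of proper learning on the hardest tabular class is
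\[
\min\big\{\sqrt{SAH^3K}+S^2AH^2,\;HK\big\}
\]
up to logarithmic factors and an arbitrarily small power of $S$. Hence a proper learner can need about as many episodes as the transition kernel has entries, while a learner that ignores the class needs a factor of $S$ fewer. For sparse kernels the analogous characterization holds already at polylogarithmic horizons. The lower bound applies to every rule for selecting models, and it tolerates any fixed number of arbitrary actions per episode. Its proof builds a recursive environment from error-correcting codes, in which greedy policies slow down their own access to the information that would correct them.
\end{abstract}

\section{Introduction}

A learner in online RL often starts with side information, expressed as a class $\M$ of candidate models or as a prior on such a class. A standard way to use it is to pick a promising $M\in\M$, solve $M$ by dynamic programming, run the resulting policy for one episode, and repeat. Borrowing a term from supervised learning, we call such a learner \emph{proper}.

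Proper methods differ in how they pick $M$. Posterior sampling, or $\mathtt{PSRL}$, draws it from the posterior \citep{strens2000,osband2013}, possibly tilted toward high values \citep{agarwal2022}. Value-targeted regression \citep{ayoub2020} and optimistic maximum likelihood \citep{liu2023} take the most favorable model that fits the data. Value-based methods \citep{jiang2017,jin2021,du2021} follow the same pattern when given the optimal Q-functions of $\M$, in some versions with one random action per episode. This paper asks whether \emph{any} selection rule can be as sample-efficient as the best algorithms for tabular Markov decision processes (MDPs).

\subsection{A gap in prior art: the burn-in cost of proper methods}

Consider time-inhomogeneous MDPs with rewards in $[0,1]$, and ignore logarithmic factors.

\paragraph{Unrestricted learners.}
The minimax regret is
\begin{equation}\label{eq:minimax}
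\min\big\{\sqrt{SAH^3K},\,HK\big\}.
\end{equation}
The lower bound can be found in \citet{domingues2021}. For years, model-based upper bounds carried an extra term quadratic in $S$ \citep{azar2017}, the smallest being $S^2AH^2$ \citep{zhang2021}. That term dominates until $K\asymp S^3AH$, a threshold known as the burn-in cost. \citet{zhang2023settling} removed it for their algorithm $\mathtt{MVP}$, which adds bonuses to an empirical model and is not confined to any model class.

\paragraph{Proper learners.}
The sharpest result known to us is due to \citet{goo2026}. They show that under every prior, $\mathtt{PSRL}$ has Bayesian regret $\widetilde O(\sqrt{SAH^3K}+S^2AH^2)$, and they leave open whether the second term can be reduced. It is the same term that proved removable for $\mathtt{MVP}$. One might therefore expect a better analysis, or a better selection rule, to remove it again. We show that neither can.

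\subsection{A preview of the main results}

We use two notions, defined in Section~\ref{sec:setup}. A learner is \emph{$d$-proper} if it departs from greedy play at most $d$ times per episode. A class has \emph{branching} $\Gamma$ if each state-action-step triple has at most $\Gamma$ possible successors. Every class has branching $S$, and a kernel with branching $\Gamma$ has at most $\Gamma SAH$ unknown entries.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $L>d\ge0$ be integers, and put
\[
\alpha=\frac{L-d}{L+4},\qquad B=\big(32\log_2(SAH)\big)^{16L}.
\]
Suppose that
\begin{equation}\label{eq:hyp}
A\ge2,\qquad B\le\Gamma\le S,\qquad H\ge B,\qquad SH\ge B\,\Gamma^L .
\end{equation}
There is a finite class $\M$ with branching $\Gamma$ and known rewards, and a distribution $\mu$ on $\M$, such that the following holds when the true model is drawn from $\mu$.
\begin{enumerate}
\item[(a)] For every $d$-proper learner and every $K\ge1$,
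\[
\E[\Reg(K)]\ \ge\ \frac1B\min\big\{\Gamma^{\alpha}SAH^2,\ HK\big\}.
\]
\item[(b)] If a $d$-proper learner collects at most $\Gamma^\alpha SAH/B$ episodes, then every policy computed from its data, proper or not, has expected suboptimality at least $H/B$.
\end{enumerate}
\end{theorem}

The exponent $\alpha$ tends to $1$ as $L$ grows. The next result shows that it cannot exceed $1$. Its proof adapts the argument of \citet{goo2026} to a frequentist algorithm, and we claim no new technique for it.

\begin{theorem}[Upper bound]\label{thm:upper}
For every class $\M$ with branching $\Gamma$ and every $K\geq 1$, some $0$-proper learner satisfies
\[
\E[\Reg(K)]\le\widetilde O\big(\sqrt{SAH^3K}+\Gamma SAH^2\big)
\]
on every model in $\M$.
\end{theorem}

Let $\mathcal R_d(K)$ be the minimax expected regret of $d$-proper learners on the hardest class with branching $\Gamma$.

\begin{corollary}[The price of properness]\label{cor:main}
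Fix $d\ge0$ and $\eta\in(0,1)$, and let $L=\lceil(d+4)/\eta\rceil$. Under \eqref{eq:hyp}, for all $K\ge1$,
\[
\widetilde\Omega\Big(\min\big\{\sqrt{SAH^3K}+\Gamma^{1-\eta}SAH^2,\,HK\big\}\Big)
\le\mathcal R_d(K)\le
\widetilde O\Big(\min\big\{\sqrt{SAH^3K}+\Gamma SAH^2,\,HK\big\}\Big).
\]
\end{corollary}

Three cases are worth singling out; in each, $\Gamma$ is at least polylogarithmic. See also Table~\ref{tab:main}.
\begin{itemize}
\item \emph{Dense kernels, long horizons.} For $\Gamma=S$ and $H\ge S^L$, the additive term lies between $S^{2-\eta}AH^2$ and $S^2AH^2$. The burn-in cost of proper learning is thus essentially $S^3AH$.
\item \emph{Sparse kernels, short horizons.} For $\Gamma^L\le S$, the characterization holds at every horizon $H\ge B$. Proper exploration needs nearly one episode per entry of the kernel.
\item \emph{Dense kernels, short horizons.} Taking $L=1$, $d=0$ and $\Gamma=S$ in Theorem~\ref{thm:lower} gives an additive term $S^{6/5}AH^2$ for every $H\ge B$. So $0$-proper learners cannot even guarantee regret $\widetilde O(\mathrm{poly}(H)\sqrt{SAK})$. In this case our bounds do not match.
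\end{itemize}
On all these classes, $\mathtt{MVP}$ attains \eqref{eq:minimax} without being told $\M$. Correct side information, used properly, can therefore be polynomially worse than none. Since Theorem~\ref{thm:lower} is Bayesian, it also shows that the exponent of $S$ in the additive term of \citet{goo2026} cannot be lowered with the other exponents held fixed.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Learner & Source & Additive regret term & Burn-in cost\\
\midrule
$\mathtt{MVP}$ (unrestricted) & \citet{zhang2023settling} & none & none\\
$\mathtt{PSRL}$ (Bayesian regret) & \citet{goo2026} & $\le S^2AH^2$ & $\le S^3AH$\\
Best $0$-proper learner & Theorem~\ref{thm:upper} & $\le S^2AH^2$ & $\le S^3AH$\\
Every $0$-proper learner, $H\ge\mathrm{polylog}$ & Theorem~\ref{thm:lower} & $\ge S^{6/5}AH^2$ & $\ge S^{7/5}AH$\\
Every $d$-proper learner, $H\ge S^{\lceil(d+4)/\eta\rceil}$ & Theorem~\ref{thm:lower} & $\ge S^{2-\eta}AH^2$ & $\ge S^{3-2\eta}AH$\\
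\bottomrule
\end{tabular}
\caption{The term added to $\sqrt{SAH^3K}$ on the hardest tabular class, with logarithms omitted.}
\label{tab:main}
\end{table}

\subsection{Related works}

\paragraph{Tabular regret.}
Recent progress includes the removal of logarithmic factors for large $K$ \citep{zamir2026}. \citet{osband2017} showed that $\mathtt{PSRL}$ inherits the guarantees of optimistic algorithms whose analysis goes through confidence sets of models. By Theorem~\ref{thm:lower}, the guarantee of $\mathtt{MVP}$ admits no such transfer. A quadratic dependence on $S$ is known to be necessary in reward-free exploration \citep{jin2020}, where exponentially many reward functions must be handled. We have a single known reward function.

\paragraph{Limits of restricted learners.}
In structured bandits, optimism and Thompson sampling may neglect informative actions and so fail to exploit the structure fully \citep{lattimore2017,russo2018}. They still meet the unstructured minimax rate up to logarithms, whereas here proper learners fall behind that rate. Lower bounds for agnostic policy learning \citep{jia2023,krishnamurthy2025} concern classes that need not contain an optimal policy, on very large state spaces. The closest analogue of our result is perhaps the theorem of \citet{daniely2014} that optimal multiclass learners must be improper.

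\paragraph{Borrowed tools.}
We use combination locks, waiting states as in \citet{domingues2021}, the limited independence of random polynomials \citep{joffe1974}, and the Hadamard code. We also use two arguments from cryptography: comparing experiments that agree until a bad event \citep{bellare2006}, and multiplying winning probabilities across independent games \citep{maurer2007}.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. For a distribution $p$ and a vector $v$, the mean and variance of $v$ under $p$ are $pv$ and $\V(p,v)$. The symbol $\lesssim$ hides universal constants. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(SAHK)$; in lower bounds, the hidden factor may depend on $L$.

\section{Problem formulation}\label{sec:setup}

\paragraph{Models and regret.}
A model $M$ is an MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Its transitions and rewards may depend on the step $h$, and rewards lie in $[0,1]$. Its optimal value function and Q-function are $V^\star_{M,h}$ and $Q^\star_{M,h}$. The learner knows a class $\M$ that contains the true model $M^\star$. With $r_h^k$ the reward received at step $h$ of episode $k$, let
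\[
\Reg(K)=\sum_{k=1}^K\Big(V^\star_{M^\star,1}(s_1)-\sum_{h=1}^Hr_h^k\Big).
\]
The class has \emph{branching} $\Gamma$ if for each $(s,a,h)$ there is a set of at most $\Gamma$ states that supports the next-state distribution in every $M\in\M$.

\paragraph{Proper learners.}
The following definition is deliberately permissive.

\begin{definition}\label{def:proper}
A learner is \emph{$d$-proper} for $\M$ if it operates as follows. Before each episode it designates models $M_1,\dots,M_H\in\M$. In state $s$ at step $h$ it takes an action in $\arg\max_aQ^\star_{M_h,h}(s,a)$. At up to $d$ steps of the episode it may instead \emph{override}: it takes any action, and may designate new models for the remaining steps. All of its choices may depend on the past and on private randomness.
\end{definition}

The usual case is $M_1=\dots=M_H$ and $d\in\{0,1\}$. Designated models need not fit the data, ties may be broken in any way, and computation is unlimited.

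\section{A hard model class: gates and vaults}\label{sec:class}

Throughout Sections~\ref{sec:class}--\ref{sec:proof} we assume \eqref{eq:hyp}.

\subsection{Parameters and the code}

Let $\lambda$ be the smallest power of two with $\lambda\ge\log_2(SAH)$, and let $R=16\lambda$. Then $B\ge R^{16L}$, and \eqref{eq:hyp} gives $\lambda\ge\max\{8,L\}$. For a power of two $w$, put
\[
D=16\lambda^2w,\qquad J=w^L,\qquad G=2JDw,\qquad W=JD^2w^2 .
\]
Take the largest such $w$ with $8LW\le\Gamma$. Since $8LW\le R^5w^{L+4}$ for every $w$, and $\Gamma\ge R^5(4R)^{L+4}$, we have
\begin{equation}\label{eq:w}
w\ge4R\qquad\text{and}\qquad R^5(2w)^{L+4}\ge\Gamma .
\end{equation}
For $0\le\ell\le L$ define
\[
T_0=\Big\lfloor\frac{SAH}{R^{L+5}G^L}\Big\rfloor,\qquad T_\ell=T_0(Gw)^\ell,\qquad N_\ell=128\,T_0G^\ell,\qquad \Delta_\ell=(32R)^{-\ell}.
\]
Because $(Gw)^L\le W^L\le\Gamma^L\le SH/B$, these numbers obey
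\begin{equation}\label{eq:sizes}
T_0\ge Rw^d,\qquad D,J,G,N_\ell\le2^\lambda,\qquad T_\ell\le 4^{\lambda}.
\end{equation}

Let $\Sigma=\mathbb F_2^{\log_2w}$, with inner product $\langle\cdot,\cdot\rangle$ modulo $2$. Identify $[D]$ with the field $\mathbb F_D$, and fix a surjective $\mathbb F_2$-linear map $\phi:\mathbb F_D\to\Sigma$. A \emph{codeword} is a function $\phi\circ p:[D]\to\Sigma$, where $p$ is a polynomial over $\mathbb F_D$ of degree below $2\lambda$. A \emph{random codeword} has $p$ uniform. Call $f:[D]\to\Sigma$ \emph{far} if it agrees with every codeword on at most $2D/w$ points. We need two facts.
\begin{itemize}
\item[(C1)] The values of a random codeword at any $2\lambda$ distinct points are independent and uniform. This follows from interpolation.
\item[(C2)] A uniformly random function fails to be far with probability at most $D^{2\lambda}e^{-D/(3w)}\le e^{-3\lambda^2}$. This follows from the Chernoff bound and a union bound over codewords.
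\end{itemize}
A \emph{key} is a tuple $g=(g_b)_{b\in[J]}$ of codewords. We refer to the indices $b$ as \emph{blocks}.

\subsection{The construction}

We first describe an acyclic decision process in which each trajectory ends with a payoff in $[0,1]$. Any action not mentioned ends the trajectory with payoff $0$.

\paragraph{Vaults.}
A \emph{vault of level $\ell$ holding a bit $\sigma$} consists of $R$ gates of level $\ell$ in series, followed by a node called the \emph{core}. The exit of each gate is the entry of the next, and the last exit leads to the core. The core ends the trajectory with payoff $\sigma$. On entering a gate of level $\ell$, the agent pulls one of $N_\ell$ \emph{arms}. One uniformly chosen arm $x^\star$ is \emph{secret}.

\paragraph{Gates of level $0$.}
The secret arm leads to the exit. Every other arm gives payoff $0$.

\paragraph{Gates of level $\ell\ge1$.}
Each arm $x$ carries functions $f_{x,b}:[D]\to\Sigma$ for $b\in[J]$. For $x\ne x^\star$ they are independent uniformly random functions. For $x^\star$ they are independent random codewords, and $g=(f_{x^\star,b})_b$ is the key of the gate. The gate contains $G$ \emph{sub-vaults} of level $\ell-1$, labelled by $(b,i,t,\beta)\in[J]\times[D]\times\Sigma\times\mathbb F_2$:
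\begin{equation}\label{eq:store}
\text{sub-vault }(b,i,t,\beta)\text{ holds }1\iff\beta=\langle t,g_b(i)\rangle .
\end{equation}

When arm $x$ is pulled, nature draws $(b,i,j)$ uniformly from $[J]\times[D]^2$. The agent moves to the \emph{checkpoint}
\[
(b,i,u,j,v),\qquad u=f_{x,b}(i),\quad v=f_{x,b}(j).
\]
The gate has $W$ checkpoints, shared by all its arms. A checkpoint \emph{matches} a key $g'$ if $u=g'_b(i)$ and $v=g'_b(j)$. Two actions are available there.
\begin{itemize}
\item $\mathsf{stop}$ ends the trajectory with payoff $1-4\Delta_\ell$.
\item $\mathsf{go}$ leads to the exit with probability $1-1/R$, and otherwise to an \emph{audit}. An audit picks one of the pairs $(i,u)$ and $(j,v)$ by a fair coin, say $(i,u)$. It draws $t\in\Sigma$ uniformly and sends the agent into sub-vault $(b,i,t,\langle t,u\rangle)$. The trajectory ends inside that sub-vault.
\end{itemize}

\paragraph{The class.}
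The first action of an episode chooses between two vaults of level $L$. They hold $\sigma$ and $1-\sigma$, where $\sigma$ is a fair bit. The secret arms and functions of different gates, at all depths, are independent of each other and of $\sigma$. This defines $\mu$, and $\M$ is its support. Note that \emph{the bit held by a vault affects nothing but the payoff at its core}.

\begin{lemma}[Embedding]\label{lem:embed}
These processes can be realized as a class of MDPs with $S$ states, $A$ actions, horizon $H$, branching $\Gamma$ and known rewards, in which expected total reward equals $\lfloor H/2\rfloor$ times expected payoff. All checkpoints of a given gate lie at the same step.
\end{lemma}
\begin{proof} See Appendix~\ref{app:embed}. \end{proof}

\begin{lemma}[Values]\label{lem:values}
In every model of $\M$, with values measured in payoff:
\begin{enumerate}
\item[(a)] a vault of level $\ell$ has optimal value $1$ if it holds $1$, and at most $1-\Delta_\ell$ if it holds $0$;
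\item[(b)] $\mathsf{go}$ is strictly suboptimal at every checkpoint that does not match the key of its gate.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\ell$. A vault of level $0$ has value equal to its bit. Let $\ell\ge1$.

If the agent always pulls the secret arm and plays $\mathsf{go}$, every checkpoint it meets matches the key. By \eqref{eq:store}, every audit then leads to a sub-vault holding $1$. So a vault holding $1$ has value $1$.

For a vault holding $0$, toss in advance the $R$ coins that decide whether its gates audit. With probability $(1-1/R)^R\ge1/4$ none of them does, and then no policy earns more than $1-4\Delta_\ell$. This proves (a).

For (b), suppose without loss of generality that $u\ne g_b(i)$. An audit picks $(i,u)$ with probability $1/2$, and $\langle t,u\rangle\neq\langle t,g_b(i)\rangle$ for half of all $t$. Thus $\mathsf{go}$ has value at most $1-\Delta_{\ell-1}/(4R)=1-8\Delta_\ell$, which is less than the value of $\mathsf{stop}$.
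\end{proof}

\section{Key technical ideas}\label{sec:ideas}

\subsection{Barriers to a lower bound for all proper learners}

This subsection is informal. By (C1), the secret arm looks like any other for about $J$ pulls, and $J$ is close to $\Gamma$ when $L$ is large. Finding that arm by direct search is therefore expensive. Until it is found, the learner mostly meets checkpoints that its designated model considers bad, and it stops.

A greedy policy stops only if the values ahead tell it to. So the key must be written into those values, as in \eqref{eq:store}, and the learner can try to read it there. The main difficulty is that reading a little is enough. If a $\theta$-fraction of the sub-vaults is known, each arm can be checked against them in roughly $1/\theta$ pulls or fewer. Slowing the \emph{total} flow into the sub-vaults does not help, because the learner could direct that flow to a few of them. The construction answers this in three ways.
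\begin{itemize}
\item \emph{Every sub-vault is slowed.} A checkpoint shows two symbols and an audit tests one. Even if the learner has the audited symbol right, the other symbol stops it with probability at least $1-2/w$. The Hadamard labels spread the remaining flow over half of the sub-vaults of that position.
\item \emph{Pairs are taken within short blocks.} This keeps the number of checkpoints nearly linear in $J$. Unrestricted pairs would make it quadratic.
\item \emph{Partial progress reveals nothing.} The learner will find some secret arms by luck. But the gates of a vault are independent of its bit, and reaching the core requires breaking more than half of them.
\end{itemize}
Each level then multiplies the number of episodes per arm by $w$, so $L$ levels give a factor of $w^L=J$.

\subsection{A game with tokens}

To make the recursion precise, we replace the learner by a more powerful \emph{player} who faces a single random gate or vault. The player's private randomness is independent of the gates it faces. It makes a sequence of \emph{visits}, each starting at the entry with some number $z\in\{0,\dots,d\}$ of tokens. Such a visit has \emph{weight} $w^z$. The player is subject to one rule, at all depths:
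\begin{quote}
When pulling an arm in a gate of positive level, the player announces a key before seeing the checkpoint. If the checkpoint does not match that key, playing $\mathsf{go}$ costs one token, and is forbidden when none is left.
\end{quote}
When a visit moves on to a later gate or a sub-vault, it counts as a visit there with its remaining tokens. The player has \emph{budget} $T$ if the total weight of its visits is always at most $T$.

A visit to a gate is a \emph{free pass} if it reaches the exit without spending a token. The gate is \emph{broken} if, for some $z$ and $n$, more than half of the first $n$ visits with $z$ tokens are free passes.

\begin{lemma}[Gates]\label{lem:gate}
A player with budget $T_\ell$ breaks a gate of level $\ell$ with probability at most $1/16$.
\end{lemma}

\begin{lemma}[Vaults]\label{lem:vault}
A player with budget $T_\ell$ reaches the core of a vault of level $\ell$ with probability at most $2^{-R}$, whichever bit the vault holds.
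\end{lemma}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}

Steps 1--3 prove Lemmas~\ref{lem:gate} and~\ref{lem:vault} by a joint induction on $\ell$. At level $0$, breaking a gate requires finding its secret arm within $T_0$ visits. This has probability at most $T_0/N_0=1/128$, so Lemma~\ref{lem:gate} holds for $\ell=0$.

\paragraph{Step 1: from gates to vaults.}
Assume Lemma~\ref{lem:gate} at level $\ell$, and consider a vault of that level. Weights do not increase along a visit, so each gate receives total weight at most $T_\ell$. The gates are independent, and whether a gate is broken depends only on its own transcript. By Lemma~\ref{lem:product} in Appendix~\ref{app:facts}, any given $R/2$ gates are all broken with probability at most $16^{-R/2}$. Hence, except with probability $2^R16^{-R/2}=2^{-R}$, at least $R/2$ gates are never broken.

At an unbroken gate, free passes account for at most half of the entering weight. Every other visit that exits has spent a token. So the exiting weight is at most $\frac12+\frac1w\le\frac34$ times the entering weight. By \eqref{eq:sizes}, the weight that reaches the core is at most
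\[
T_\ell(3/4)^{R/2}\le4^\lambda(3/4)^{8\lambda}<1 .
\]
Every visit has weight at least $1$, so the core is not reached. This proves Lemma~\ref{lem:vault} at level $\ell$.

\paragraph{Step 2: removing the secret from a gate.}
Let $\ell\ge1$, assume Lemma~\ref{lem:vault} at level $\ell-1$, and consider a player with budget $T_\ell$ facing a gate of level $\ell$. Define the \emph{blank gate} by making the functions $f_{x^\star,b}$ uniformly random and letting its $G$ sub-vaults all hold $0$. Write $\Prob_0$ for probabilities in the blank gate. Define two alarms.
\begin{itemize}
\item $\mathcal A_1$: on a pull of $x^\star$, nature draws a block that it has already drawn $\lambda$ times for this arm. The alarm sounds before the symbols $u,v$ are revealed.
\item $\mathcal A_2$: the core of one of the $G$ sub-vaults is reached. The alarm sounds before the payoff is revealed.
\end{itemize}
Until the first alarm, each $f_{x^\star,b}$ has been evaluated at no more than $2\lambda$ points, and none of the bits \eqref{eq:store} has been read. By (C1), the joint law of $x^\star$ and the transcript stopped at the first alarm is the same in the real and the blank gate. Consequently,
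\begin{equation}\label{eq:blank}
\Prob(\text{broken})\le\Prob_0(\mathcal A_1\cup\mathcal A_2\cup\{\text{broken}\}).
\end{equation}

\paragraph{Step 3.1: the first alarm.}
Under $\Prob_0$, the arm $x^\star$ is independent of the transcript. There are at most $T_\ell$ visits, so at most $T_\ell/J$ arms are pulled more than $J$ times. The probability that $x^\star$ is among them is at most $T_\ell/(JN_\ell)\le1/128$. The first $J$ blocks drawn for $x^\star$ are independent and uniform. Some block occurs more than $\lambda$ times among them with probability at most
\[
J\binom J{\lambda+1}J^{-(\lambda+1)}\le\frac{2^\lambda}{(\lambda+1)!}\le\frac1{128}.
\]
Thus $\Prob_0(\mathcal A_1)\le2/128$.

\paragraph{Step 3.2: free passes.}
Let $\mathcal F$ be the event that all functions $f_{x,b}$ of the blank gate are far. By (C2) and \eqref{eq:sizes},
\[
\Prob_0(\mathcal F^c)\le4^\lambda e^{-3\lambda^2}\le1/128 .
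\]
Condition on any functions for which $\mathcal F$ holds. The arm and the announced key are chosen before $(b,i,j)$ is drawn. Given the past, the checkpoint therefore matches with probability at most $\rho\coloneqq(2/w)^2$. A free pass requires a match.

Fix $z$, and let $X_n$ count the free passes among the first $n$ visits with $z$ tokens. The process $\rho^{-X_n}2^{-n}$, frozen after the last such visit, is a nonnegative supermartingale starting at $1$. If $X_n>n/2$, its value is at least $(4\rho)^{-X_n}\ge1/(4\rho)$. The maximal inequality and a union bound over $z$ give
\[
\Prob_0(\{\text{broken}\}\cap\mathcal F)\le4\rho(d+1)=\frac{16(d+1)}{w^2}\le\frac1{128},
\]
where we used $d+1\le L\le\lambda$ and \eqref{eq:w}.

\paragraph{Step 3.3: the second alarm.}
Keep the conditioning of Step 3.2, and fix a sub-vault $(b,i,t,\beta)$. Consider a visit to the gate with $z$ tokens, and draw the audit's randomness at the time of the pull, hidden from the player. The visit can enter this sub-vault only if the block is $b$, an audit is called, the audited position is $i$, and the test vector is $t$. These events occur together with probability
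\[
\frac1J\cdot\frac1R\cdot\frac1D\cdot\frac1w=\frac2{RG}.
\]
Given them, the other position of the checkpoint is still uniform on $[D]$. So the checkpoint matches the announced key with probability at most $2/w$. Without a match, entering costs a token. The conditional expectation of the weight that this visit delivers to the sub-vault is therefore at most
\begin{equation}\label{eq:throttle}
\frac2{RG}\Big(\frac2w\cdot w^z+w^{z-1}\Big)=\frac{6\,w^z}{RGw}.
\end{equation}
These expectations sum to at most $6T_\ell/(RGw)\le T_{\ell-1}/4$, and each delivered weight lies in $[0,w^d]$. By Lemma~\ref{lem:chernoff} and \eqref{eq:sizes}, the total delivered weight exceeds $T_{\ell-1}$ with probability at most $\exp(-T_{\ell-1}/(2w^d))\le e^{-R/2}$.

The gates inside this sub-vault are independent of everything outside it. So the original player, together with the rest of the blank gate, acts as a player facing the sub-vault. Halt it just before any visit that would take its total weight above $T_{\ell-1}$. By the induction hypothesis, the halted player reaches the core with probability at most $2^{-R}$. A union bound over the sub-vaults yields
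\[
\Prob_0(\mathcal A_2\cap\mathcal F)\le G\big(e^{-R/2}+2^{-R}\big)\le1/128 .
\]
Steps 3.1--3.3 bound the right side of \eqref{eq:blank} by $5/128<1/16$. This proves Lemma~\ref{lem:gate} at level $\ell$ and completes the induction.

\paragraph{Step 4: a proper learner is a player.}
Give a $d$-proper learner $d$ tokens per episode. When it pulls an arm in a gate of positive level, let $h$ be the step at which that gate's checkpoints lie. Announce the key that this gate has in the currently designated model $M_h$.

Suppose the learner then plays $\mathsf{go}$ at a checkpoint that does not match the announced key. By Lemma~\ref{lem:values}(b), it must have overridden after the pull and no later than the checkpoint. These time intervals are disjoint for different pulls, so $d$ tokens suffice.

During its first $K_0\coloneqq T_L/w^d$ episodes, the learner is therefore a player with budget $T_L$ against each of the two top vaults. By Lemma~\ref{lem:vault}, it reaches one of their cores with probability at most $2^{1-R}\le1/2$.

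\paragraph{Step 5: conclusion.}
Run the learner with $\sigma=0$ and with $\sigma=1$, using the same remaining randomness. The two runs coincide until a top core is reached. So a first action chosen from the data of at most $K_0$ episodes fails to enter the vault holding $1$ with probability at least $1/4$. By Lemmas~\ref{lem:embed} and~\ref{lem:values}(a), the resulting expected loss is at least
\begin{equation}\label{eq:loss}
\tfrac14\,\Delta_L\lfloor H/2\rfloor\ \ge\ H/R^{2L+1}.
\end{equation}
This applies to each of the first $K_0$ episodes, and to any policy computed from them. Later episodes have nonnegative expected regret.

It remains to estimate $K_0$. By \eqref{eq:w}, we have $w^{L-d}\ge2^{-L}(\Gamma/R^5)^\alpha\ge\Gamma^\alpha/R^{L+5}$. Hence
\begin{equation}\label{eq:K0}
K_0=T_0G^Lw^{L-d}\ \ge\ \frac{SAH}{2R^{L+5}}\cdot\frac{\Gamma^\alpha}{R^{L+5}}\ \ge\ \frac{\Gamma^\alpha SAH}{R^{2L+11}} .
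\end{equation}
Since $R^{4L+12}\le B$, both parts of the theorem follow from \eqref{eq:loss} and \eqref{eq:K0}. \qed

\section{A matching upper bound and extensions}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{The learner.}
Write $y=(s,a,h)$, and let $\iota=\log(8S^2AHK^2)$. Before episode $k$, let $n$, $\widehat r_y$ and $\widehat P_y$ be the visit count, empirical mean reward and empirical transition law of $y$. Let $\mathcal C_k$ consist of those $M\in\M$ that satisfy, for every visited $y$,
\[
\big|Q^\star_{M,h}(s,a)-\widehat r_y-\widehat P_yV^\star_{M,h+1}\big|
\le c\sqrt{\frac{\big(1+\V(\widehat P_y,V^\star_{M,h+1})\big)\iota}{n}}+\frac{cH\iota}n,
\]
where $c$ is a large universal constant. The learner designates, for all steps, a model in $\mathcal C_k$ whose optimal value at $s_1$ is within $1/K$ of the supremum over $\mathcal C_k$. If $\mathcal C_k$ is empty, it designates any model. Let $Q^k,V^k$ be the optimal functions of the designated model, and let $r_y,P_y,Q^\star,V^\star$ refer to the truth.

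\paragraph{Concentration.}
Apply the Hoeffding, Bernstein and empirical Bernstein \citep{maurer2009} inequalities, with a union bound over $y$, $n$ and next states $s'$. This gives an event $\mathcal E_k$, determined before episode $k$ and of probability at least $1-1/K$, on which $M^\star\in\mathcal C_k$ and
\[
|\widehat r_y-r_y|\lesssim\sqrt{\tfrac\iota n},\qquad
|(\widehat P_y-P_y)V^\star_{h+1}|\lesssim\sqrt{\tfrac{\V(P_y,V^\star_{h+1})\iota}n}+\tfrac{H\iota}n,\qquad
|\widehat P_y(s')-P_y(s')|\lesssim\sqrt{\tfrac{P_y(s')\iota}n}+\tfrac\iota n .
\]
For any $v\in[-H,H]^S$, center $v$ at $P_yv$ and sum the last bound over the at most $\Gamma$ successors. With Cauchy--Schwarz, this gives
\[
|(\widehat P_y-P_y)v|\lesssim\sqrt{\tfrac{\Gamma\,\V(P_y,v)\iota}n}+\tfrac{\Gamma H\iota}n,\qquad
\V(\widehat P_y,v)\lesssim\V(P_y,v)+\tfrac{\Gamma H^2\iota}n .
\]
Put $U^k=V^k-V^\star$ and $\delta^k(y)=Q_h^k(s,a)-r_y-P_yV^k_{h+1}$. Insert the empirical model and split $V^k=V^\star+U^k$. On $\mathcal E_k$ we obtain
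\begin{equation}\label{eq:delta}
|\delta^k(y)|\lesssim\sqrt{\frac{(1+\V(P_y,V^\star_{h+1}))\iota}{n}}+\sqrt{\frac{\Gamma\,\V(P_y,U^k_{h+1})\iota}{n}}+\frac{\Gamma H\iota}{n}.
\end{equation}
This also holds for unvisited $y$ if we set $n=1$ there.

\paragraph{Summation.}
For a quantity $\psi$ depending on $(k,y)$, let $\mathsf S[\psi]=\E\sum_k\mathbf 1_{\mathcal E_k}\sum_h\psi(k,y_h^k)$, where $y_h^k$ is the triple visited. Put $\Phi=\mathsf S[|\delta|]$ and $\mathrm{gap}(y)=V_h^\star(s)-Q_h^\star(s,a)$. The expected regret on the episodes where $\mathcal E_k$ holds is $\mathsf S[\mathrm{gap}]$. Optimism and telescoping give $\mathsf S[\mathrm{gap}]\le1+\Phi$.

For vectors $v_h\in[-H,H]^S$ fixed before an episode, with $v_{H+1}=0$, telescoping $v_h(s_h)^2$ shows that
\[
\E\sum_h\V(P_{y_h},v_{h+1})\le2H\,\E\sum_h\big|v_h(s_h)-P_{y_h}v_{h+1}\big| .
\]
The difference on the right is $r+\mathrm{gap}$ for $v=V^\star$, and $\delta^k-\mathrm{gap}$ for $v=U^k$. Hence
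\[
\mathsf S[\V(P,V^\star)]\le4H^2K,\qquad \mathsf S[\V(P,U)]\le2H(2\Phi+1).
\]
Also $\mathsf S[1/n]\lesssim SAH\iota$. Applying Cauchy--Schwarz to \eqref{eq:delta} yields
\[
\Phi\lesssim\iota\sqrt{SAH^3K}+\iota\sqrt{\Gamma SAH^2(\Phi+1)}+\iota^2\Gamma SAH^2 ,
\]
so that $\Phi\lesssim\iota\sqrt{SAH^3K}+\iota^2\Gamma SAH^2$. Finally, $\E[\Reg(K)]\le1+\Phi+H$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
The upper bound follows from Theorem~\ref{thm:upper} and the trivial bound $HK$. Our choice of $L$ gives $\alpha\ge1-\eta$, so Theorem~\ref{thm:lower} gives $\widetilde\Omega(\min\{\Gamma^{1-\eta}SAH^2,HK\})$. This suffices for $K\le SAH$. For $K\ge SAH$, $A\geq 2$, $S$ above a universal constant and $H\gtrsim\log S$, \citet{domingues2021} exhibit a class with branching $2$ on which every learner has worst-case expected regret $\Omega(\sqrt{SAH^3K})$. Taking the harder of the two classes completes the proof. \qed

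\subsection{Two extensions}

\paragraph{Policies optimal only from the initial state.}
When $\Gamma=S$, it does not help to allow every Markov policy that maximizes $V^\pi_{M,1}(s_1)$. Mix each transition in $\M$ with the uniform distribution, using weight $\zeta>0$. Every state at every step $h\ge2$ is then reached with positive probability, so such policies are greedy. Since $\M$ is finite, Lemma~\ref{lem:values}(b) persists for small $\zeta$. The law of $K_0$ episodes moves by at most $K_0H\zeta$ in total variation, and values move by at most $H^2\zeta$. For small enough $\zeta$, Theorem~\ref{thm:lower} therefore holds with $2B$ in place of $B$ in its conclusions.

\paragraph{Time-homogeneous models.}
Take $L=1$, $d=0$, $\Gamma=S$ and a polylogarithmic horizon, and include the step in the state. This gives a time-homogeneous class with $S'=SH$ states on which every $0$-proper learner has regret $\widetilde\Omega(\min\{(S')^{6/5}A,K\})$.

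\section{Discussion}

The term $S^2AH^2$ can be removed for learners that are free to leave their model class. For learners that stay inside it, we have shown that the term is essentially the right one. The obstruction lies in which policies are run, so changing the prior, the confidence set or the update schedule does not avoid it. A general-purpose method that aims to recover the tabular rate at every sample size must either enlarge the class it is given or run policies that no member of the class recommends.

Two questions remain open. First, for dense kernels and polylogarithmic horizons, our results place the exponent of $S$ only between $6/5$ and $2$. Second, the hard class is engineered and the factor $B$ is large, so the separation is asymptotic. It would be useful to know which structural properties of a model class make proper exploration free of burn-in cost.

\appendix

\section{Preliminary facts}\label{app:facts}

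\begin{lemma}\label{lem:chernoff}
Let $Y_1,\dots,Y_n\in[0,b]$ be adapted to a filtration $(\mathcal G_i)$, with $\sum_i\E[Y_i\mid\mathcal G_{i-1}]\le m$ almost surely. Then $\Prob(\sum_iY_i\ge t)\le e^{-(t-2m)/b}$.
\end{lemma}
\begin{proof}
Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\big(\sum_{i\le j}(Y_i-2\E[Y_i\mid\mathcal G_{i-1}])/b\big)$ is a supermartingale. Apply Markov's inequality.
\end{proof}

In the next lemma, a \emph{game} has a hidden random parameter and a finite tree of possible transcripts. The law of its response to a move depends only on that parameter and on its own transcript. The transcript also determines which moves are legal and whether the game has been won. The player may stop at any time. The statement is standard; see \citet{maurer2007}.

\begin{lemma}\label{lem:product}
Consider $n$ games with independent parameters, none of which can be won with probability above $p$ when played alone. A player who interleaves them arbitrarily wins all of them with probability at most $p^n$.
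\end{lemma}
\begin{proof}
Condition on the player's private randomness. Let $v_r(\xi)$ be the largest conditional probability of winning game $r$ alone, starting from its transcript $\xi$. The likelihood of the joint transcript factorizes over the games. So given the joint transcript, each parameter has the same law as it has given its own transcript only. A move in game $r$ therefore does not increase $v_r$ in conditional expectation, and it leaves the other values unchanged. Hence $\prod_rv_r$ is a supermartingale. It starts at $p^n$ or below, and it equals $1$ once all games are won.
\end{proof}

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

We lay out the process as a layered graph, the same for all models, whose layers are the steps of the MDP. Reserve two absorbing states, $\mathsf{win}$ and $\mathsf{lose}$. A payoff $q$ is implemented by moving to $\mathsf{win}$ with probability $q$ and to $\mathsf{lose}$ otherwise. The reward is $1$ in $\mathsf{win}$ during the last $\lfloor H/2\rfloor$ steps, and $0$ elsewhere. Unused states lead to $\mathsf{lose}$.

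The \emph{length} of a component is its number of layers. Its \emph{width} is its largest number of nodes in one layer, not counting the absorbing states. A \emph{lane} is a deterministic chain of nodes that carries the agent forward in time.

\paragraph{Layout.}
Let $Z$ be the largest power of two not exceeding $S/(8L)$, so that $Z\ge W$ and $Z\ge S/(16L)$. Put
\[
Z_\ell=\max\{Z/G^{L-\ell},\,W\}\quad(1\le\ell\le L),\qquad Z_0=Z_1/G,\qquad p_\ell=Z_\ell/Z_{\ell-1}.
\]
These are all powers of two, and each $p_\ell$ is an integer dividing $G$.

A gate of level $\ell$ begins with a binary tree leading to $Z_\ell$ lanes. At each node of these lanes, one action continues along the lane and the other $A-1$ actions are arms, until $N_\ell$ arms have been placed. The outcome of a pull is carried to a common later layer by one lane per outcome. There are $W$ outcome lanes if $\ell\ge1$, and they end at the checkpoints. If $\ell=0$ there is one, and it ends at the exit. This part of the gate has length at most $\lambda+2+2N_\ell/(AZ_\ell)$.

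If $\ell\ge1$, the sub-vaults follow in $G/p_\ell$ consecutive batches, each with $p_\ell$ sub-vaults side by side. They are fed by $G$ waiting lanes. One more lane bypasses them and leads to the exit. The two top vaults are placed one after the other, with a waiting lane for the second.

\paragraph{Width and branching.}
A vault of level $0$ has width at most $Z_0+1\le2Z_0$. By induction, a vault of level $\ell$ has width at most
\[
\max\{Z_\ell+W,\ G+1+2\ell\,p_\ell Z_{\ell-1}\}\le2(\ell+1)Z_\ell .
\]
So each layer uses at most $2(L+1)Z+3\le S$ states. An arm has at most $W\le\Gamma$ possible successors over the whole class, and every other action has at most $2w+1\le\Gamma$.

\paragraph{Length.}
Let $h_\ell$ be the length of a vault of level $\ell$, and let $a_\ell=Z_\ell h_\ell$ and $a_{-1}=0$. The layout gives
\[
a_\ell\le R\big(2\lambda Z_\ell+2N_\ell/A+G\,a_{\ell-1}\big).
\]
For every $\ell$ we have $G^{L-\ell}Z_\ell\le Z+\Gamma^L$ and $G^{L-\ell}N_\ell\le128\,SAH/R^{L+5}$. Unroll the recursion and divide by $Z_L=Z$. Using \eqref{eq:hyp}, $Z\ge S/(16L)$ and $B\ge R^{L+5}$, we get
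\[
h_L\le(L+1)R^{L+1}\big(2\lambda+32\lambda L+4096L\big)\frac H{R^{L+5}}\le\frac H8 ,
\]
because $L+1\le R$ and the sum in parentheses is at most $R^3/8$. Every trajectory is thus absorbed by step $H/4+2$, before the rewarded steps begin. \qed

\end{document}
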